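# The Exact Effect of Momentum in Nonconvex Stochastic ADMM without the Range Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method ASVRG-ADMM of Zeng, Wang, Bai and Shen adds Katyusha momentum to variance-reduced ADMM. Its known nonconvex rate is the same as without momentum, and it rests on a range condition that the graph-guided fused lasso violates. We determine the effect of the momentum parameter $\theta$ when this condition is dropped. The method evaluates its $y$-step and its multiplier step at different points, and we show that this mismatch is exactly a proximal term centered at the snapshot. For Lipschitz convex regularizers and optimally tuned constant parameters, the worst-case mean squared KKT residual after $T$ iterations is of order
$$\max\Big\{\sqrt{\tfrac{1-\theta}{T}},\ \min\Big\{\tfrac1{\sqrt T},\tfrac1{(1-\theta)T}\Big\}\Big\}.$$
The rate is therefore $\Theta(T^{-1/2})$ without momentum and $\Theta(T^{-2/3})$ at the best choice $1-\theta\asymp T^{-1/3}$. The faster rate holds with one sample per inner step, and it is lost if the mismatch is removed.

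## 1. Introduction

Many structured learning models take the form
$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax-y=0,\qquad f=\frac1n\sum_{i=1}^nf_i,\tag{1}$$
with smooth nonconvex losses $f_i$ and a convex regularizer $g$. The standard example is the graph-guided fused lasso with sigmoid loss. There $g$ is a multiple of the $\ell_1$ norm and $A=[G;I]$, where $G$ encodes a graph on the features.

The usual analysis of nonconvex ADMM bounds multiplier increments by primal increments. This needs a *range condition*, which for (1) says that $A$ is surjective. The tall matrix $[G;I]$ is never surjective.

### 1.1 Related work

SVRG-ADMM has an $O(1/T)$ rate under the range condition [2], [3]. Zeng et al. [1] added the momentum of [4], [5] and obtained the same order. Their parameter condition involves weights that at least double at each inner step. For epochs of length $m$, it therefore covers only $1-\theta=O(2^{-m/2})$, where $\theta=1$ means no momentum.

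Without the range condition, one approach assumes more structure. Zhang and Luo [6] treat polyhedral constraints by adding a proximal term with a slowly moving center. Lin et al. [7] prove $O(1/T)$ for fixed-parameter ADMM under a subtransversality condition, with a problem-dependent penalty.

Another approach changes the multiplier step, by reversing it [8], damping it [9] or extrapolating it [10]. Optimal methods for general nonconvex–concave minimax problems are also known [11], [12].

None of these results separates ASVRG-ADMM from SVRG-ADMM. We ask two questions.

- **Q1.** Does ASVRG-ADMM, unchanged, find approximate KKT points without the range condition?
- **Q2.** Does its momentum improve the order of convergence, and which $\theta$ is best?

**Table 1.** Rates for the squared KKT residual. Problem formats differ slightly between the cited works.

| Method | Extra structure | Multiplier step | Gradients | Rate |
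|---|---|---|---|---|
| [1], [2] | range condition | standard | sampled | $O(T^{-1})$ |
| [7] | subtransversality | standard | full | $O(T^{-1})$ |
| [9] | Slater point | damped | full | $O(T^{-2/3})$ |
| [10] | – | extrapolated | full | $O(T^{-4/5})$ |
| Here, $\theta=1$ | – | standard | full ($m=1$) | $\Theta(T^{-1/2})$ |
| Here, best $\theta$ | $A$ injective | standard | sampled | $\Theta(T^{-2/3})$ |

### 1.2 Contributions

- **(C1)** Each epoch of ASVRG-ADMM is shown to be a primal–dual method for a hidden proximal subproblem (Lemma 1).
- **(C2)** The method reaches dual residuals $\varepsilon$ and constraint violation $\varepsilon^2$ in $O(\varepsilon^{-3})$ single-sample iterations, for every Lipschitz convex $g$ (Theorem 1). This answers Q1.
- **(C3)** We prove matching upper and lower bounds as functions of both $\theta$ and $T$ (Theorem 4). This answers Q2. To our knowledge, it is the first proof that snapshot momentum improves the worst-case order of a nonconvex ADMM.

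**Synopsis.** Section 2 fixes the setting and Section 3 reformulates the algorithm. Section 4 states the rates, and Section 5 treats the fused lasso. The longer proofs are in the appendices.

**Notation.** We write $F(x)=f(x)+g(Ax)$. The conjugate of $g$ is $g^*$, and $\Pi(w)=\arg\min_v\{\rho g^*(v)+\frac12\|v-w\|^2\}$. Subscripts $t$ count steps inside an epoch, and the index $k$ counts all iterations. The symbol $\lesssim$ hides a constant, which is absolute unless stated otherwise.

## 2. Preliminaries

**Assumption 1.** We have $\|A\|\le1$, each $\nabla f_i$ is 1-Lipschitz, $g$ is convex and 1-Lipschitz, and $\Delta:=F(x^0)-\inf F<\infty$.

**Assumption 2.** $A^\top A\succeq\kappa^{-1}I$ for some $\kappa\ge1$.

The constants 1 are obtained by rescaling $x$, $y$ and the objective. Assumption 2 holds for $[G;I]$. It can always be arranged by appending identity rows on which $g$ does not depend. Comparing $F(x^0)$ with values along the direction $-\nabla f(x^0)$ gives
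$$\|\nabla f(x^0)\|\le1+\sqrt{2\Delta}.\tag{2}$$

**Definition 1.** The squared KKT residual of $(x,y,\lambda)$ is
$$R=\|\nabla f(x)-A^\top\lambda\|^2+\operatorname{dist}^2(-\lambda,\partial g(y))+\|Ax-y\|^2 .$$
We write $R^\rho$ for the same sum with its last term multiplied by $\rho^2$. The values after iteration $k$ are $R_k$ and $R_k^\rho$.

**Definition 2.** A penalty $\rho$, a step $\alpha>0$ and an epoch length $m$ are *admissible* if $\alpha\rho\le1\le\rho$.

The first inequality follows from the linearization requirement of [1]. The second says that the penalty is at least the smoothness constant, and it gives $R\le R^\rho$.

## 3. Reformulation of ASVRG-ADMM

### 3.1 The updates

The method starts from $x^0$ and $\lambda^0=0$. An epoch with snapshot $a$ sets $x_0=z_0=a$ and inherits $\lambda_0$. For $t=0,\dots,m-1$, it draws $i_t$ uniformly and computes
$$\begin{aligned}
\hat\nabla f(x_t)&=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(a)+\nabla f(a),\\
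y_{t+1}&=\arg\min_y\ g(y)+\tfrac\rho2\|Ax_t-y-\lambda_t/\rho\|^2,\\
z_{t+1}&=z_t-\alpha\big[\hat\nabla f(x_t)+A^\top(\rho(Az_t-y_{t+1})-\lambda_t)\big],\\
x_{t+1}&=a+\theta(z_{t+1}-a),\\
\lambda_{t+1}&=\lambda_t-\rho(Az_{t+1}-y_{t+1}).
\end{aligned}\tag{3}$$
The next snapshot is $x_m$.

This is Algorithm 1 of [1] applied to (1), with $\alpha=\eta/(\gamma\theta)$. That paper leaves $z_0$ implicit. The choice $z_0=a$ is the one that makes its identity $x_{t+1}-x_t=\theta(z_{t+1}-z_t)$ valid at $t=0$.

The noise $\xi_t=\hat\nabla f(x_t)-\nabla f(x_t)$ has conditional mean zero and conditional second moment at most $\|z_t-a\|^2$.

### 3.2 The hidden proximal subproblem

The $y$-step in (3) uses $x_t$, whereas the convex method of [5] uses $z_t$. To describe the consequence, define
$$p=\rho(1-\theta),\qquad h_a(z)=f(a)+\frac{f(a+\theta(z-a))-f(a)}\theta+\frac p2\|A(z-a)\|^2 .$$

**Lemma 1.** Let $v_t=\Pi(\rho Ax_t-\lambda_t)$ and $\zeta_t=\rho(z_{t+1}-x_t)$. Then $\|v_t\|\le1$, and
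$$v_t=\rho(Ax_t-y_{t+1})-\lambda_t\in\partial g(y_{t+1}),\qquad-\lambda_{t+1}=v_t+A\zeta_t,\tag{4}$$
$$\begin{aligned}z_{t+1}&=z_t-\alpha(\nabla h_a(z_t)+\xi_t+A^\top v_t),\\ v_{t+1}&=\Pi\big(v_t+\rho A(z_{t+1}+\theta(z_{t+1}-z_t))\big).\end{aligned}\tag{5}$$
The next epoch starts from $(z,v)=(x_m,v_m)$.

*Proof.* The first part of (4) is Moreau's decomposition, and $\operatorname{dom}g^*$ lies in the unit ball. The multiplier step gives the second part. Since $\rho(z_t-x_t)=p(z_t-a)$, we have
$$\rho(Az_t-y_{t+1})-\lambda_t=v_t+pA(z_t-a),$$
which gives the $z$-step. Finally, $\rho Ax_{t+1}-\lambda_{t+1}=v_t+\rho A(z_{t+1}+x_{t+1}-x_t)$. ∎

**Remark 1.** Recursion (5) is a Chambolle–Pock/Condat–Vũ iteration [13]–[15] for $\min_z h_a(z)+g(Az)$, with extrapolation factor $\theta$. This subproblem is strongly convex once $p>\kappa$. So the mismatch supplies a stabilizing term of the kind that Zhang and Luo [6] add by design.

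## 4. Convergence Analysis

The analysis has three parts.

- We bound the residual by the step lengths of (5).
- We compare each epoch with a noiseless run started inside the previous epoch, and use descent of the optimal value of the hidden subproblem.
- We obtain lower bounds from orbits that rotate forever.

The metric below is that of He and Yuan [16], and envelope descent is used as in [17]. Comparing primal and dual speeds through the Lagrangian goes back to the mixed potential of Brayton and Moser [18].

**Lemma 2.** Let the parameters be admissible. If iteration $k$ is inner step $t$, put
$$M_k=\|z_{t+1}-z_t\|/\alpha+\|v_{t+1}-v_t\|+\|\xi_t\|+p\|z_t-a\|.$$
Then $\sum_{k=1}^TR_k^\rho\lesssim1+\sum_{k=1}^TM_k^2$.

**Lemma 3.** Let $\vartheta\ge3/4$ and $0<\vartheta\tau\rho\le1/16$. For $w=(z,v)$, put
$$|w|^2=\|z\|^2/\tau-2\langle Az,v\rangle+\|v\|^2/\rho.$$
This lies between $\frac12$ and $\frac32$ times $\|z\|^2/\tau+\|v\|^2/\rho$. Define $\mathcal S(w,q)=(z^+,v^+)$ by
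$$z^+=z-\tau(q+A^\top v),\qquad v^+=\Pi\big(v+\rho A(z^++\vartheta(z^+-z))\big).$$
If $w^+=\mathcal S(w,q)$ and $\bar w^+=\mathcal S(\bar w,\bar q)$, then
$$|w^+-\bar w^+|^2+\tfrac16|(w^+-w)-(\bar w^+-\bar w)|^2\le|w-\bar w|^2-2\langle q-\bar q,z-\bar z\rangle+8\vartheta\tau\|q-\bar q\|^2.\tag{6}$$

*Proofs.* See Appendix A.

For the accelerated rate, we take $p\ge\max\{16,2\kappa\}$ and
$$p^2\le\rho\le m,\qquad\theta=1-\frac p\rho,\qquad\alpha=\frac1{16\max\{\rho,p\sqrt m\}}.\tag{7}$$
Lemma 3 then applies with $(\tau,\vartheta)=(\alpha,\theta)$. Let $\mathcal T_aw=\mathcal S(w,\nabla h_a(z))$ be the noiseless step, let $z_a^*$ minimize $h_a+g\circ A$, and put $K=1/(\alpha p)$.

**Lemma 4.** Under Assumptions 1–2 and (7), let $w_{t+1}=\mathcal T_aw_t$ from any $w_0$. Then $\varrho_t=|w_{t+1}-w_t|$ is nonincreasing. With constants depending only on $\kappa$,
$$\sum_{t\ge0}\varrho_t^2\lesssim K\varrho_0^2+\frac{\varrho_0}{\sqrt\rho},\qquad p\|z_m-z_a^*\|^2\lesssim\frac{K^2\varrho_0^2}m+\frac1{\rho m}.$$

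*Proof.* See Appendix B.

**Theorem 1 (Acceleration).** Under Assumptions 1–2, there are $p_0$ and $C$, depending only on $\kappa$, such that (7) with $p\ge p_0$ gives
$$\frac1T\sum_{k=1}^T\mathbb ER_k^\rho\le Cp\Big(\frac{1+\Delta}S+\frac{1-\theta}m\Big)\qquad\text{for all }S\ge1,\ T=mS.$$

*Proof.* See Appendix C.

**Theorem 2 (Epochs of length one).** Let Assumption 1 hold, $0<\theta_0\le\theta\le1$, $m=1$, $\rho\ge1$ and $\alpha=1/(16\rho)$. Then
$$\frac1T\sum_{k=1}^TR_k^\rho\le C(\theta_0)\Big(\frac{(1+\Delta)\rho}T+\frac1\rho\Big).$$

*Proof.* See Appendix D.

Let $\mathcal P_\kappa$ be the set of problems and starting points that satisfy Assumptions 1–2 with $\Delta\le1$. The dimensions and $n$ are arbitrary. Define
$$r(\theta,T)=\begin{cases}T^{-1/2},&1-\theta\le T^{-1/2},\\ 1/((1-\theta)T),&T^{-1/2}\le1-\theta\le T^{-1/3},\\ \sqrt{(1-\theta)/T},&1-\theta\ge T^{-1/3}.\end{cases}$$

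**Theorem 3 (Lower bound).** For all $\theta\in(0,1]$, $T\ge1$ and admissible $(\rho,\alpha,m)$, some problem in $\mathcal P_1$ has $R_k\gtrsim r(\theta,T)$ for every $1\le k\le T$. This problem has $n=1$, and $x$ has dimension at most two.

*Proof.* See Appendix E.

**Theorem 4 (Exact rate).** For $0<\theta_0\le\theta\le1$ and $T\ge1$, with constants depending only on $\kappa$ and $\theta_0$,
$$\inf_{(\rho,\alpha,m)\ \mathrm{admissible}}\ \sup_{\mathcal P_\kappa}\ \frac1T\sum_{k=1}^T\mathbb ER_k\ \asymp\ r(\theta,T).$$

*Proof.* Theorem 3 gives the lower bound. For the upper bound, put $u=1-\theta$.

If $u\le T^{-1/2}$ or $u\ge1/p_0$, then $r\gtrsim T^{-1/2}$, and Theorem 2 with $\rho=\sqrt T$ suffices.

Otherwise $T>p_0^2$. Take $\rho=p_0/u$, $m=\lceil\max\{\rho,\sqrt{uT}\}\rceil\le T$ and $S=\lceil T/m\rceil$, with $\alpha$ as in (7). Since $mS\le2T$, Theorem 1 bounds the average by a constant times
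$$\frac mT+\frac um\lesssim\frac1{uT}+\sqrt{\frac uT}\lesssim r(\theta,T).\qquad∎$$

The rate $T^{-2/3}$ depends on the mismatch.

**Proposition 1.** Replace $x_t$ by $z_t$ in the $y$-step of (3). For all $\theta\in[\frac12,1]$, $T\ge1$ and admissible parameters, some problem in $\mathcal P_1$ has $R_k\gtrsim T^{-3/5}$ for every $1\le k\le T$.

*Proof.* See Appendix F.

**Remark 2.** Take $p=p_0$, $\rho=m=\lceil\max\{p_0^2,1/\varepsilon\}\rceil$ and $S=\lceil\varepsilon^{-2}\rceil$. A uniformly random iterate then has $\mathbb ER=O(\varepsilon^2)$ and $\mathbb E\|Ax-y\|^2=O(\varepsilon^4)$. The cost is $O(\varepsilon^{-3})$ iterations and $O(n\varepsilon^{-2}+\varepsilon^{-3})$ component gradients.

The method of [10] needs fewer iterations, $O(\varepsilon^{-5/2})$, for the weaker tolerance $\|Ax-y\|\le\varepsilon$. It uses full gradients, so its component-gradient bound is larger when $n\gg\varepsilon^{-1/2}$. We do not claim optimality among all algorithms.

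**Remark 3.** The lower bounds concern constant parameters and the triples $(x,y,\lambda)$ that the algorithm produces. They do not cover averaged iterates or separately computed multipliers.

## 5. An Example: Graph-Guided Fused Lasso

The obstruction for $\theta=1$ occurs for the fused lasso penalty itself. Let $G$ be the difference matrix of the cycle on $N$ vertices, and put $A=[G;I]/\sqrt5$ and $g=\|\cdot\|_1/\sqrt{2N}$.

**Proposition 2.** Let $\theta=1$ and let the parameters be admissible. There are $N\asymp\sqrt\rho$, a loss $f$ and a starting point, forming a problem in $\mathcal P_5$, such that $R_k\gtrsim1/\rho$ for all $k\ge1$.

*Proof.* See Appendix F.

The iterates form a wave that travels around the cycle, and no step size or epoch length removes the floor $1/\rho$. With momentum, Theorem 1 allows the fixed values $\rho=p_0^2$ and $\theta=1-1/p_0$, and gives $O(1/S+1/m)$. Longer epochs thus take the place of a larger penalty.

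## 6. Conclusion and Future Work

The momentum in ASVRG-ADMM acts as a proximal term. Without the range condition, it improves the exact worst-case rate from $T^{-1/2}$ to $T^{-2/3}$. It improves the order precisely when $T^{-1/2}\ll1-\theta\ll1$. Time-varying parameters, extended-valued $g$ and the best dependence on $n$ remain to be studied.

## Appendix A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Since $\zeta_t=\rho(z_{t+1}-z_t)+p(z_t-a)$, we have $\|\zeta_t\|\le M_k$. Also $\|x_{t+1}-x_t\|\le M_k/\rho$, and (5) gives $\|\nabla f(x_t)+A^\top v_t\|\le M_k$. By (4),
$$\operatorname{dist}(-\lambda_{t+1},\partial g(y_{t+1}))\le M_k,\qquad\|\nabla f(x_{t+1})-A^\top\lambda_{t+1}\|\le3M_k,$$
$$\rho\|Ax_{t+1}-y_{t+1}\|\le M_k+\|v_t+\lambda_t\|.$$
For $k=1$, the last norm is at most 1. For $k>1$, the vector $v_t+\lambda_t$ is the previous increment of $v$ minus the previous $A\zeta$, so its norm is at most $2M_{k-1}$. This also holds across a restart, which changes neither $v$ nor $\lambda$. ∎

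*Proof of Lemma 3.* The norm equivalence follows from $\tau\rho\le1/12$. In this proof, $z,v,q,z^+,v^+$ denote differences between the two runs. Put $e=z^+-z$ and $b=v^+-v$. Firm nonexpansiveness of $\Pi$ gives
$$\frac{\langle v^+,b\rangle}\rho\le\langle v^+,A(z^++\vartheta e)\rangle=\langle v^+,Az^+\rangle-\langle v,Az\rangle+\vartheta\langle b,Ae\rangle+\langle A^\top v,z+\vartheta e\rangle .$$
Substitute $A^\top v=-e/\tau-q$ and the identities
$$2\langle v^+,b\rangle=\|v^+\|^2-\|v\|^2+\|b\|^2,\qquad2\langle e,z+\vartheta e\rangle=\|z^+\|^2-\|z\|^2+(2\vartheta-1)\|e\|^2.$$
This yields
$$|(z^+,v^+)|^2-|(z,v)|^2\le-\frac{2\vartheta-1}\tau\|e\|^2-\frac{\|b\|^2}\rho+2\vartheta\langle b,Ae\rangle-2\langle q,z+\vartheta e\rangle .$$
By Young's inequality,
$$2\vartheta\langle b,Ae\rangle\le\frac{\|b\|^2}{2\rho}+\frac{\vartheta\|e\|^2}{8\tau},\qquad2\vartheta|\langle q,e\rangle|\le\frac{\vartheta\|e\|^2}{8\tau}+8\vartheta\tau\|q\|^2.$$
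Since $7\vartheta/4-1\ge1/4$, inequality (6) follows. ∎

## Appendix B. Proof of Lemma 4

In Appendices B and C, hidden constants depend only on $\kappa$, and not on $p$. From (7),
$$1\le K\le\frac{16m}p\le m,\qquad1-\theta\le\frac1p,\qquad m\alpha^2\le\frac1{p^2},\qquad m(\alpha\rho)^2\ge1,\qquad\frac K{m\alpha\rho}\le16.\tag{8}$$

The function $h_a$ is $2p$-smooth and $\mu$-strongly convex, with $\mu=p/(2\kappa)$. For $q=\nabla h_a(z)$ and $\bar q=\nabla h_a(\bar z)$, cocoercivity and $16\alpha p\le1$ give
$$-2\langle q-\bar q,z-\bar z\rangle+8\alpha\|q-\bar q\|^2\le-\mu\|z-\bar z\|^2.\tag{9}$$

**Primal steps.** Write $w_{t+1}-w_t=(e_t,b_t)$. Applying (6) and (9) to consecutive iterates gives $\varrho_{t+1}^2\le\varrho_t^2-\mu\|e_t\|^2$. Thus $\varrho_t$ is nonincreasing, and $\sum_t\|e_t\|^2/\alpha\lesssim K\varrho_0^2$.

**Dual steps.** Let $\Phi=\min(h_a+g\circ A)$. For $t\ge1$, let $\ell_t=h_a(z_t)+\langle v_t,Az_t\rangle-g^*(v_t)$. The point $\hat y_t=A(z_{t+1}+\theta e_t)-b_t/\rho$ belongs to $\partial g^*(v_{t+1})$. Convexity of $h_a$ and $g^*$ therefore gives
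$$\ell_{t+1}-\ell_t\ge-\frac{\|e_t\|^2}\alpha+\langle b_t,Az_{t+1}-\hat y_t\rangle\ge\frac{\|b_t\|^2}{2\rho}-\frac{2\|e_t\|^2}\alpha .$$
Weak duality and strong convexity give
$$\ell_t\le\Phi+\frac{\|e_t\|^2}{2\mu\alpha^2}\le\Phi+CK\varrho_0^2 .$$
Since $g^*(v_1)=\langle v_1,\hat y_0\rangle-g(\hat y_0)$ and $g$ is 1-Lipschitz,
$$\ell_1\ge h_a(z_1)+g(Az_1)-2\|Az_1-\hat y_0\|\ge\Phi+\frac\mu2\|z_1-z_a^*\|^2-\frac{C\varrho_0}{\sqrt\rho}.$$

These three displays bound both $\sum_t\|b_t\|^2/\rho$ and $p\|z_1-z_a^*\|^2$ by a constant times $K\varrho_0^2+\varrho_0/\sqrt\rho$. We may replace $z_1$ by $z_0$, because $p\|e_0\|^2\lesssim\varrho_0^2$. Starting the argument at time $t$, with $U_t=\sum_{j\ge t}\varrho_j^2$, we obtain
$$U_t+p\|z_t-z_a^*\|^2\le C(K\varrho_t^2+\varrho_t/\sqrt\rho).\tag{10}$$
This proves the first estimate.

**The last iterate.** Let $j=\lfloor m/3\rfloor$. There are two cases.

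- If $\varrho_j\ge1/(K\sqrt\rho)$, then $U_t\le2CK\varrho_t^2$ for $t\le j$. Since $j\varrho_j^2\le U_0$, we get $U_j\lesssim K^2\varrho_0^2/m$.
- Otherwise, $U_t\le2C\varrho_t/\sqrt\rho$ for $t\ge j$, so $U_{t+1}\le U_t-\rho U_t^2/(4C^2)$. While $U_t$ stays positive, $1/U_t$ grows by at least $\rho/(4C^2)$ per step. Hence $U_{2j}\lesssim1/(\rho m)$.

In both cases,
$$m\varrho_m^2\le3U_{2j}\lesssim K^2\varrho_0^2/m+1/(\rho m).$$
Now use (10) at $t=m$, together with $K\le m$ and $\varrho_m/\sqrt\rho\le m\varrho_m^2+1/(\rho m)$. ∎

## Appendix C. Proof of Theorem 1

Put $\delta=K/m\le16/p$ and $\phi=(1-\theta)/m=p/(\rho m)$. Epoch $s$ has snapshot $a_s$, states $w_t=(z_t,v_t)$ and subproblem solution $z_s^*=z_{a_s}^*$. Define the finite quantities
$$X_s=\frac1{\alpha m}\sum_{t<m}\mathbb E|w_{t+1}-w_t|^2,\qquad Z_s=\frac{p^2}m\sum_{t<m}\mathbb E\|z_t-a_s\|^2,$$
$$Y_s=p^2\mathbb E\|a_s-z_s^*\|^2,\qquad E_s=p^2\mathbb E\|z_m-z_s^*\|^2,\qquad D_s=p^2\mathbb E\|z_m-a_s\|^2 .$$
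Note that $D_s\le2Y_s+2E_s$.

Let $\bar w_j$ be determined by the history at inner time $j$, and let $\bar w_{t+1}=\mathcal T_{a_s}\bar w_t$ for $t\ge j$. Apply (6) and (9), and take expectations. The terms linear in $\xi_t$ vanish, so
$$\mathbb E|w_m-\bar w_m|^2+\sum_{t=j}^{m-1}\mathbb E\Big[|(w_{t+1}-w_t)-(\bar w_{t+1}-\bar w_t)|^2+p\|z_t-\bar z_t\|^2\Big]\lesssim\mathbb E|w_j-\bar w_j|^2+\frac{\alpha mZ_s}{p^2}.\tag{11}$$

**Step 1: distance to the snapshot.** Choose $v^*\in\partial g(Az_s^*)$ with $\nabla h_{a_s}(z_s^*)+A^\top v^*=0$. Then $\bar w_0=(z_s^*,v^*)$ is a fixed point of $\mathcal T_{a_s}$, and
$$|w_0-\bar w_0|^2\lesssim\|a_s-z_s^*\|^2/\alpha+1/\rho.$$
Multiplying (11) by $p/m$ gives $Z_s\lesssim Y_s+\phi+\alpha Z_s/p$. For large $p$, therefore,
$$Z_s\lesssim Y_s+\phi.\tag{12}$$

**Step 2: a general reference run.** For any $\bar w_0$ known at the start of epoch $s$, put
$$I=\frac1\alpha\mathbb E|\mathcal T_{a_s}\bar w_0-\bar w_0|^2,\qquad J=\mathbb E|w_0-\bar w_0|^2+\frac{\alpha mZ_s}{p^2}.$$
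Combine (11) with Lemma 4 and the inequality $\sqrt I/(m\sqrt{\alpha\rho})\le\delta I+\phi$. This gives
$$X_s\lesssim\delta I+\phi+\frac J{\alpha m},\qquad E_s\lesssim\delta I+\phi+\alpha p^2J.\tag{13}$$

**Step 3: choice of the reference.** For $s=0$, take $\bar w_0=w_0$. By (2) and the bound on the dual variables, $I\lesssim1+\Delta+1/(\alpha\rho)$. Thus $\delta I\lesssim1+\Delta$ by (8).

For $s\ge1$, mark the states and noise of epoch $s-1$ with a prime. For $0\le j<m$, take
$$\bar w_0=\mathcal T_{a_{s-1}}^{\,m-j}w_j'.$$
By the monotonicity in Lemma 4, and by (6) with $w=\bar w$,
$$|\mathcal T_{a_{s-1}}\bar w_0-\bar w_0|\le|\mathcal T_{a_{s-1}}w_j'-w_j'|\le|w_{j+1}'-w_j'|+\sqrt{8\alpha}\,\|\xi_j'\|.$$
Changing the snapshot changes $\nabla h$ by at most $2p\|a_s-a_{s-1}\|\le2p\|z_m'-a_{s-1}\|$. Another use of (6) shows that the corresponding values $I_j$ satisfy
$$\frac1m\sum_{j<m}I_j\lesssim X_{s-1}+Z_{s-1}+D_{s-1}.$$

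The restart moves $z_m'$ by $(1-\theta)\|z_m'-a_{s-1}\|$ and leaves $v_m'$ unchanged. So (11), applied in epoch $s-1$, gives for every $j$
$$J\lesssim\frac{\alpha m(Z_{s-1}+Z_s)}{p^2}+\frac{D_{s-1}}{\alpha\rho^2}.$$
Put $W_s=Z_{s-1}+Z_s+D_{s-1}$. By (8), $J/(\alpha m)\lesssim W_s$ and $\alpha p^2J\lesssim W_s/p^2$.

Average (13) over $j$, sum over $s<S$, and use (12). Writing $X,Y,Z,E$ for the sums and $\Gamma=1+\Delta+S\phi$, we obtain
$$X\lesssim X/p+Y+E+\Gamma,\qquad E\lesssim(X+Y+E)/p+\Gamma.\tag{14}$$

**Step 4: descent.** For $d=z-a$,
$$h_a(z)-f(z)-\frac p2\|Ad\|^2=\int_0^1\langle\nabla f(a+\theta ud)-\nabla f(a+ud),d\rangle\,du .$$
The integral is at most $\|d\|^2/2$ in absolute value. Hence
$$\frac p{4\kappa}\|d\|^2\le h_a(z)-f(z)\le p\|d\|^2.$$

Let $\Phi(a)=\min(h_a+g\circ A)$, so that $\inf F\le\Phi(a)\le F(a)$. Testing the subproblem of epoch $s+1$ at $z_s^*$ gives
$$\Phi(a_{s+1})-\Phi(a_s)\le p\|a_{s+1}-z_s^*\|^2-\frac p{4\kappa}\|a_s-z_s^*\|^2 .$$
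Here $a_{s+1}-z_s^*=\theta(z_m-z_s^*)+(1-\theta)(a_s-z_s^*)$. Multiply by $p$, take expectations and sum to get
$$Y\lesssim p\Delta+E+Y/p^2.\tag{15}$$

For $p\ge p_0(\kappa)$, (14) gives first $X\lesssim Y+E+\Gamma$ and then $E\lesssim Y/p+\Gamma$. Now (15) gives $Y\lesssim p\Gamma$, and so $X+Z\lesssim p\Gamma$. Finally, Lemma 2 gives
$$\sum_{k=1}^T\mathbb ER_k^\rho\lesssim1+m(X+Z).$$
Division by $T=mS$ completes the proof. ∎

## Appendix D. Proof of Theorem 2

Hidden constants depend on $\theta_0$. For $m=1$ there is no noise. By (5),
$$(x^{k+1},v^{k+1})=\mathcal S\big((x^k,v^k),\nabla f(x^k)\big)\quad\text{with }\tau=\theta\alpha,\ \vartheta=1/\theta.$$
Put $G_k=\nabla f(x^k)+A^\top v^k$ and $b_k=v^{k+1}-v^k$. Let $\mathcal G=\sum_{k<T}\|G_k\|^2$ and $\mathcal B=\sum_{k<T}\|b_k\|^2$.

As in Appendix A, the numbers $n_k=\rho\|Ax^k-y^{k+1}\|$ satisfy $n_0\le1$ and $n_k\le\|b_{k-1}\|+\|G_{k-1}\|$. Let $\ell_k=f(x^k)+\langle v^k,Ax^k\rangle-g^*(v^k)$. Smoothness of $f$ and $y^{k+1}\in\partial g^*(v^k)$ give
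$$\ell_{k+1}-\ell_k\le-\frac\tau2\|G_k\|^2+\|b_k\|\Big(\tau\|G_k\|+\frac{n_k}\rho\Big).$$
Also $\ell_0\le F(x^0)$ and $\ell_T\ge\inf F-2n_T/\rho$. Sum over $k$, multiply by $\rho$, and use $\tau\rho=\theta/16$ and Young's inequality. The result is
$$\mathcal G\lesssim1+\rho\Delta+\mathcal B.\tag{16}$$

Next apply (6) to consecutive iterates. Its last two terms total at most $3\tau^2\|G_k\|^2$. Summing and using (2),
$$\sum_{k=1}^{T-1}\|b_k-b_{k-1}\|^2\lesssim1+\Delta+\mathcal G/\rho .$$
Since $\|v^k\|\le1$, summation by parts gives
$$\mathcal B=\langle b_{T-1},v^T\rangle-\langle b_0,v^0\rangle-\sum_{k=1}^{T-1}\langle b_k-b_{k-1},v^k\rangle\lesssim\sqrt{T(1+\Delta)}+\sqrt{T\mathcal G/\rho}.$$
With (16) and Young's inequality, this yields $\mathcal G+\mathcal B\lesssim\rho(1+\Delta)+T/\rho$. Lemma 2 completes the proof. ∎

## Appendix E. Proof of Theorem 3

### E.1 A problem on which progress is slow

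Let $x\in\mathbb R$, $A=1$, $g=0$ and $x^0=0$. With the convention $1/0=\infty$, put
$$Q=\theta\min\{\alpha T,\lceil T/m\rceil/p\},\qquad\varepsilon^2=\min\{1,1/(2Q)\}.$$
Let $f'=\varepsilon$ on $[-1/(2\varepsilon),\infty)$. To the left, let $f'$ decrease to zero with slope 1 and then stay zero. Then $\Delta\le1$.

While $f'(x_t)=\varepsilon$, the difference $d_t=z_t-a$ obeys $d_{t+1}=(1-\alpha p)d_t-\alpha\varepsilon$. Hence $|d_t|\le\varepsilon\min\{\alpha t,1/p\}$. In $T$ iterations, $x$ moves by at most $\varepsilon Q\le1/(2\varepsilon)$. So for $k\le T$,
$$R_k\ge(\varepsilon-\lambda^k)^2+(\lambda^k)^2\ge\varepsilon^2/2\gtrsim\min\{1,1/Q\}.\tag{17}$$

### E.2 Problems on which the iterates rotate

Let $0<\beta\le1/4$ and $|\mu|\le1/2$. Put $\nu=p-\theta\mu$ and $\chi=1-\alpha\nu$. Consider the following complex linear recursion, with $d_0=0$ in each epoch:
$$d_{t+1}=\chi d_t+\alpha r_t,\qquad r_{t+1}=r_t-\beta\big(a+(1+\theta)d_{t+1}-\theta d_t\big).\tag{18}$$
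The next epoch starts from
$$a^+=a+\theta d_m,\qquad r_0^+=r_m+\mu\theta d_m.\tag{19}$$

**Lemma 5.** Suppose a solution of (18)–(19) satisfies $|a|,|d_t|,|r_t|\le\Lambda$ and $|r_t+\mu\theta d_{t+1}|\ge1$ throughout all epochs. Then some two-dimensional problem in $\mathcal P_1$ with $n=1$ has $R_k\gtrsim\beta/(\rho\Lambda^2)$ for all $k\ge1$.

*Proof.* Let $\sigma=\sqrt{\beta/\rho}\le1/2$, and multiply the solution by $\sigma/(8\Lambda)$. Put $x_t=a+\theta d_t$ and $u_t=(\mu a-r_t)/\sigma$. Then $|x_t|$, $|u_t|$ and $\rho\sigma|a|$ are at most $1/4$. Using the values of the first epoch, set $x^0=a$ and $v^\circ=\rho\sigma a-u_0$, so that $|v^\circ|\le1/2$.

Identify $\mathbb C$ with $\mathbb R^2$, and let $\psi(r)=\int_0^r\min\{s,(2-s)_+\}\,ds\in[0,1]$. Define
$$Ax=(\sigma x,\sqrt{1-\sigma^2}\,x),\qquad g(y',y'')=|y'|,\qquad f(x)=-\mu\psi(|x|)-\sigma\langle v^\circ,x\rangle .$$
Then $A^\top A=I$, the function $f$ is 1-smooth, and $\Delta\le|\mu|+2\sigma|x^0|\le1$.

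Here $\Pi$ is the projection onto $\{|v'|\le1,\ v''=0\}$. We have $|v^\circ+u_t|\le3/4$, and $f$ is quadratic on the unit disc. So (5) reduces to (18)–(19), and induction gives $z_t=a+d_t$ and $v_t=(v^\circ+u_t,0)$.

By (4), $\operatorname{dist}(-\lambda_{t+1},\partial g(y_{t+1}))\ge\sqrt{1-\sigma^2}\,|\zeta_t|$, and
$$\nabla f(x_{t+1})-A^\top\lambda_{t+1}=\zeta_t-(r_t+\mu\theta d_{t+1}).$$
Hence $3\sqrt{R_k}\ge|r_t+\mu\theta d_{t+1}|\ge\sigma/(8\Lambda)$. ∎

We now construct such solutions with an absolute $\Lambda$. In (18), each step multiplies the vector $(d_t+a,\ r_t+\nu a)$ by
$$\mathsf J=\begin{pmatrix}\chi&\alpha\\-\beta((1+\theta)\chi-\theta)&1-\alpha\beta(1+\theta)\end{pmatrix},\qquad\det\mathsf J=\chi-\theta\alpha\beta,\quad\det(I-\mathsf J)=\alpha\beta .$$

**Case 1: $p\le1/20$ and $\alpha m^2\ge160$.** Let $\omega$ be the largest multiple of $2\pi/m$ that is at most $\sqrt\alpha/2$. Then $\omega\ge\sqrt\alpha/4$. Set
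$$\beta=(2-2\cos\omega)/\alpha\in[1/20,1/4],\qquad\mu=\beta+p/\theta\le1/2.$$
Now $\det\mathsf J=1$, and the eigenvalues of $\mathsf J$ are $e^{\pm i\omega}$. Take the eigen-solution $d_t=a(e^{i\omega t}-1)$ with $a=2\sqrt{\alpha/\beta}<9$. It has $d_m=0$ and $r_m=r_0$, so it repeats in every epoch. Moreover, $|d_{t+1}-d_t|=2\alpha$, and
$$r_t+\mu\theta d_{t+1}=(1/\alpha+\theta\beta)(d_{t+1}-d_t)+pd_{t+1}$$
has modulus at least $2-18/20>1$. Lemma 5 applies with $\Lambda=18$ and gives $R_k\gtrsim1/\rho\ge\alpha$.

**The remaining cases.** Let $c>0$ be a small absolute constant, fixed at the end. The constants in $O(\cdot)$ do not depend on $c$. We choose $\beta$ as follows.

- **Case 2:** if $p\le1/20$ and $\alpha m^2<160$, take $\beta=c\alpha\rho$.
- **Case 3:** if $p>1/20$, take $\beta=c\theta/m$.

Let $|\mu|\le1/400$, and put
$$H=\alpha\sum_{j<m}\chi^j,\qquad B=m\beta,\qquad\delta=HB.$$
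Since $\alpha p\le1-\theta$, we have $0\le\det\mathsf J\le\chi$. In Case 2, $\alpha m\le13$, so $\chi^j\le2$ for $j\le m$ and $H\le2\alpha m$. In Case 3, $\chi<1$ and $H\le2/p$. In both cases,
$$H\le40,\qquad\theta H/B\le40/c,\qquad\delta+\beta+p\delta+(1-\theta)B/\theta=O(c).\tag{20}$$

*The epoch matrix.* Let $\bar r=\max_{t\le m}|r_t|$. From (18), $|d_t|\le H\bar r$ and $|r_t-r_0+\beta ta|\le3\delta\bar r$. For small $c$, it follows that
$$r_t=r_0-\beta ta+O\big(\delta(|r_0|+B|a|)\big).\tag{21}$$
Insert this into $d_m=\alpha\sum_{j<m}\chi^{m-1-j}r_j$. By linearity, $\theta d_m=e_{11}a+e_{12}r_0$ and $r_m-r_0=e_{21}a+e_{22}r_0$, with real coefficients
$$e_{11}=O(\theta\delta),\quad e_{12}=\theta H(1+O(\delta)),\quad e_{21}=-B(1+O(\delta)),\quad e_{22}=O(\delta).$$
Let $\mathsf M$ be the matrix of the map $(a,r_0)\mapsto(a^+,r_0^+)$. Then
$$\det(\mathsf M-I)=e_{11}e_{22}-e_{12}e_{21}=\theta\delta(1+O(\delta)).\tag{22}$$

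*Choice of $\mu$.* Let $P=\mathsf J^m$. Subtract $\mu$ times the first row of $\mathsf M$ from the second, and use $r_0+\nu a$ as the second variable. These operations preserve the determinant, so
$$\det\mathsf M=\det\begin{pmatrix}1-\theta+\theta P_{11}&\theta P_{12}\\P_{21}-\nu-\mu&P_{22}\end{pmatrix}=\theta\det P+(1-\theta)P_{22}+\theta(\nu+\mu)P_{12}.$$
Here $P_{22}=1+e_{22}$, $\theta P_{12}=e_{12}$ and $\nu H=1-\chi^m$. Therefore
$$\det\mathsf M-1=\theta\mu H+\theta\big[(\det\mathsf J)^m-\chi^m\big]+(1-\theta)e_{22}+(\nu+\mu)(e_{12}-\theta H).$$
The bracket has modulus at most $m\alpha\beta\chi^{m-1}\le2\beta H$. Also $|\nu+\mu|\le2p$, because $\rho\ge1$. By (20),
$$\det\mathsf M-1=\theta H\,(\mu+O(c)).$$
For small $c$, continuity gives $\mu\in[-1/400,1/400]$ with $\det\mathsf M=1$.

*The orbit.* By (22), $\mathsf M$ now has a nonreal eigenvalue $\omega_0$ with $|\omega_0|=1$ and $|\omega_0-1|^2=\theta\delta(1+O(\delta))$. Its eigenvector satisfies $(\omega_0-1-e_{11})a=e_{12}r_0$. Normalize it by $|r_0|=2$. Then
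$$|a|=O\big(\sqrt{\theta H/B}\big)=O(c^{-1/2}),\qquad B|a|=O(\sqrt\delta).$$
For small $c$, (21) gives $3/2\le|r_t|\le5/2$. Hence $|d_t|\le100$ and $|\mu\theta d_{t+1}|\le1/4$. Each epoch is the previous one multiplied by $\omega_0$, so these bounds persist.

Fix such a $c$. Lemma 5 gives $R_k\gtrsim\alpha$ in Case 2, and $R_k\gtrsim\theta/(\rho m)$ in Case 3.

### E.3 Combining the bounds

We use whichever of the two problems gives the larger bound.

If $p\le1/20$, this bound is at least a constant times
$$\max\{\alpha,\ \min\{1,1/(\alpha T)\}\}\ge T^{-1/2}\ge r(\theta,T).$$

If $p>1/20$, then $1/\alpha\ge\rho\ge1/(20(1-\theta))$. So (17) is at least a constant times each of
$$\min\Big\{1,\frac1{(1-\theta)T}\Big\}\qquad\text{and}\qquad\min\Big\{1,\frac{pm}{\theta T}\Big\}.$$
The geometric mean of $pm/(\theta T)$ and the Case 3 bound $\theta/(\rho m)$ is $\sqrt{(1-\theta)/T}$. The larger bound is therefore again $\gtrsim r(\theta,T)$. ∎

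## Appendix F. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For this variant, put $v_t=\Pi(\rho Az_t-\lambda_t)$ and $\zeta_t=\rho(z_{t+1}-z_t)$. The computation of Lemma 1 gives $-\lambda_{t+1}=v_t+A\zeta_t$. It also gives (5) with no proximal term and with extrapolation factor 1. Consequently, (17) holds with $Q=\theta\alpha T$.

Lemma 5 holds, with the same proof, for the recursion
$$d_{t+1}=(1+\alpha\theta\mu)d_t+\alpha r_t,\qquad r_{t+1}=r_t-\beta(a+2d_{t+1}-d_t),$$
$$a^+=a+\theta d_m,\qquad r_0^+=r_m+(\mu\theta+\beta(1-\theta))d_m .$$

Suppose $\alpha m^2\ge160$. Take $\omega$, $\beta$ and $a$ from Case 1, and let $\mu=\beta/\theta\le1/2$. The inner matrix again has eigenvalues $e^{\pm i\omega}$, and
$$|r_t+\mu\theta d_{t+1}|=(1/\alpha+\beta)|d_{t+1}-d_t|\ge2.$$
So $R_k\gtrsim\alpha$.

Suppose $\alpha m^2<160$. Take $\beta=c/m$ and $|\mu|\le1/400$. With $\chi=1+\alpha\theta\mu$, we have $H\le26$ and $B=c$. The estimates (21), (22) and those for $e_{ij}$ are unchanged. They give
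$$\det\mathsf M-1=\operatorname{tr}(\mathsf M-I)+\det(\mathsf M-I)=\theta H(\mu+O(c)).$$
The same choice of $\mu$ and of an eigenvector yields $R_k\gtrsim1/(\rho m)\gtrsim\alpha^{3/2}$.

In both cases, the larger of the two bounds is at least a constant times $\max\{\alpha^{3/2},\min\{1,1/(\alpha T)\}\}\ge T^{-3/5}$. ∎

*Proof of Proposition 2.* Put $\sigma=2\sin(\pi/N)/\sqrt5$, and take the least $N\ge3$ with $\beta:=\rho\sigma^2\le1/4$. Then $N\ge4$, $\beta\ge1/16$ and $N\asymp\sqrt\rho$.

Let $U$ be the $N\times2$ matrix with rows $\sqrt{2/N}\,(\cos(2\pi j/N),\sin(2\pi j/N))$, and let $V=GU/(\sqrt5\sigma)$. Both are isometries whose rows have norm $\sqrt{2/N}$. Also $G^\top V=\sqrt5\sigma U$.

For $\theta=1$, restarts have no effect. So the rotating solution of Case 1, with $\mu=\beta$ and $2-2\cos\omega=\alpha\beta$, exists for every $m$. Scale it by $\sigma/(16\Lambda)$ with $\Lambda=18$. Denote its positions by $\hat x^k$, and define $u^k$ and $v^\circ$ as in Lemma 5. Then $|v^\circ|\le1/2$ and $|v^\circ+u^k|\le1/2$.

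For a large constant $L$, put
$$\bar v=\big(Vv^\circ,\ \mathbf 1/\sqrt{2N}\big),\qquad f(x)=-\mu\psi(|U^\top x|)-\langle\bar v,Ax\rangle,\qquad x^0=L\mathbf 1+U\hat x^0.$$
The function $g(Ax)-\langle\bar v,Ax\rangle$ is nonnegative, and it is at most $2\sigma|\hat x^0|$ at $x^0$. Hence $\Delta\le1$.

The map $\Pi$ clips each coordinate at $\pm1/\sqrt{2N}$. The first block is never clipped. For large $L$, the second block is always clipped from above. Induction gives
$$x^k=L\mathbf 1+U\hat x^k,\qquad v^k=\bar v+(Vu^k,0).$$
By (4), the second block of $y^{k+1}$ is positive, so $\operatorname{dist}(-\lambda^{k+1},\partial g(y^{k+1}))\ge\|\zeta^k\|/\sqrt5$. Also
$$\nabla f(x^{k+1})-A^\top\lambda^{k+1}=U(\sigma u^k-\mu\hat x^{k+1})+A^\top A\zeta^k.$$
Therefore $(1+\sqrt5)\sqrt{R_{k+1}}\ge\sigma/(16\Lambda)$, which gives $R_{k+1}\gtrsim1/\rho$. ∎
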